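# DISTORTION MODELS THAT ARE ADDITIVE ALONG MIXTURES: A CLASSIFICATION UNDER DATA PROCESSING AND THE TRIANGLE INEQUALITY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** After a logarithmic change of radius, the distorting functions of the pari mutuel, linear vacuous and constant odds ratio models satisfy the triangle inequality, do not increase under data processing, and are additive along mixtures. We determine all the functions with these three properties that are defined for strictly positive probabilities on every finite space. Neither symmetry nor continuity is assumed. Each of them is a unique non-negative mixture of a one-parameter family whose balls are the vertical barrier models. It follows that they are determined by their values on a two-point space, and that the non-zero ones correspond bijectively to the positive operator concave functions on $(0,1)$. Among the non-zero ones, small balls are polytopes only for the vertical barrier models and for a two-parameter extension of the constant odds ratio model.

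**Keywords:** Neighbourhood models, vertical barrier models, constant odds ratio, data processing, Hilbert's fourth problem, operator concave functions.

## 1. INTRODUCTION

A probability measure that is only partly trusted is often replaced by a ball around it. Montes, Miranda and Destercke [7] showed that the pari mutuel, linear vacuous and constant odds ratio models are balls of this kind, and identified their distorting functions. These functions look rather different: the third is a distance, the second is not symmetric, and the first also fails the triangle inequality.

Part of the difference is a matter of scale. On a logarithmic scale, the three functions become the two Funk distances and the Hilbert distance of the simplex [10, 11], and they share the following properties with the total variation distance:

- Two successive distortions amount to at most the sum of their sizes.
- They amount to exactly that sum when the intermediate probability is a mixture of the initial and final ones.
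- Merging outcomes, or observing them with noise, does not increase the distortion.

We ask which other models have these properties. Our goals are (a) to find all their distorting functions; (b) to decide which distorting functions on a two-point space extend to one of them; and (c) to single out those whose balls are determined by events, or are polytopes.

The first two properties are those of Hilbert's fourth problem, which has a very large set of solutions on each simplex (see [11] for a survey). The third is the requirement in Čencov's characterisation of the Fisher metric [4], which concerns Riemannian metrics and so excludes our three models. Nielsen and Sun [10] proved it for the Hilbert distance, and raised the problem of describing the non-separable distances that satisfy it. Goal (a) settles that problem for distances that are additive along mixtures. The closest result in form is that of Mu, Pomatto, Strack and Tamuz [9], where data processing and additivity over *independent products* lead to mixtures of Rényi divergences.

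The building blocks of our answer are known. They are, up to normalisation and order of the arguments, the Hilbert $\alpha$-divergences of Buscemi and Gour [3]. Their balls are the vertical barrier models of Corsato, Pelessoni and Vicig [5], which Miranda, Pelessoni and Vicig [6] studied as neighbourhoods unifying several earlier models. What is new, to our knowledge, is that these functions generate every solution.

Section 2 fixes the notation, and Section 3 gives the axioms and the classification. Sections 4 and 5 deal with goals (b) and (c), and Section 6 discusses the scope of the results. All proofs are collected in an Appendix.

## 2. PRELIMINARY CONCEPTS

### 2.1. Distortion models.

Let $\mathcal X$ be a finite space with at least two elements, and let $\mathbb P^*(\mathcal X)$ be the set of probability measures giving positive mass to every point. An event is *proper* if it differs from $\emptyset$ and $\mathcal X$. In this paper, a *distorting function* $d$ consists of a map $\mathbb P^*(\mathcal X)\times\mathbb P^*(\mathcal X)\to[0,\infty)$ for every such $\mathcal X$. Its ball with centre $P_0$ and radius $\delta>0$ is
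$$B_d^\delta(P_0)=\{P\in\mathbb P^*(\mathcal X)\mid d(P,P_0)\le\delta\}.$$

The pari mutuel (PMM), linear vacuous (LV) and constant odds ratio (COR) models are associated with the functions [7, Thms. 5, 9 and 14]
$$d_{PMM}(P,Q)=\max_{A\ne\emptyset}\frac{P(A)}{Q(A)}-1,\qquad d_{LV}(P,Q)=1-\min_{A\neq\emptyset}\frac{P(A)}{Q(A)},$$
$$d_{COR}(P,Q)=1-\min_{A,B\ne\emptyset}\frac{P(A)Q(B)}{P(B)Q(A)}.$$
The total variation model [8] uses $d_{TV}(P,Q)=\max_A|P(A)-Q(A)|$.

A *vertical barrier model* [5, 6] has lower probability $\max\{bP_0(A)+a,0\}$ on proper events, where $a\le0<b$ and $0\le a+b\le1$.

### 2.2. Comparing pairs of probabilities.

The *Lorenz curve* $L_{P,Q}$ of $P,Q\in\mathbb P^*(\mathcal X)$ is the least concave function on $[0,1]$ lying above all the points $(Q(A),P(A))$. It is polygonal, and its slopes are the ratios $P(\{x\})/Q(\{x\})$ in decreasing order. Blackwell's theorem [1] states that, for two pairs on possibly different spaces,
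$$L_{P',Q'}\le L_{P,Q}\iff P'=PK\text{ and }Q'=QK\text{ for some stochastic matrix }K.\tag{1}$$

## 3. ADMISSIBLE DISTORTING FUNCTIONS: GENERAL SETTING

The three properties in the introduction read as follows.

**Ax.T:** Triangle inequality: $d(P,Q)\le d(P,R)+d(R,Q)$.

**Ax.A:** Additivity along mixtures: $d(P,Q)=d(P,R)+d(R,Q)$ if $R=sP+(1-s)Q$ with $s\in[0,1]$.

**Ax.M:** Monotonicity under data processing: $d(PK,QK)\le d(P,Q)$ for every stochastic matrix $K$ between two of our spaces that has no zero column.

**Definition 1.** *A distorting function is* admissible *if it satisfies Ax.T, Ax.A and Ax.M.*

Ax.A implies that $d(P,P)=0$. We next introduce the basic examples.

**Definition 2.** *For $\theta\in[0,1]$, let $\ell_\theta(t)=\theta t+(1-\theta)(1-t)$, with slope $\kappa_\theta=2\theta-1$, and put*
$$D_\theta(P,Q)=\max_{A\text{ proper}}\int_{Q(A)}^{P(A)}\frac{dt}{\ell_\theta(t)}.\tag{2}$$

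For $\theta\in(1/2,1)$, this is a multiple of the Hilbert $\alpha$-divergence with $\alpha=\theta/(1-\theta)$, whose monotonicity and limiting cases are given in [3, Thm. 1]. We collect the properties that we need.

**Proposition 1.**

(a) *Every $D_\theta$ is admissible, and $D_\theta(P,Q)=D_{1-\theta}(Q,P)$.*

(b) *$D_1=\log(1+d_{PMM})$, $D_0=-\log(1-d_{LV})$, $D_{1/2}=2d_{TV}$ and $D_0+D_1=-\log(1-d_{COR})$.*

(c) *The ball $B^\delta_{D_\theta}(P_0)$ is given by the inequalities $P(A)\ge bP_0(A)+a$ on proper events, where $b=e^{\kappa_\theta\delta}$ and $a=-\theta\int_0^\delta e^{\kappa_\theta z}dz$. Every vertical barrier model with $(a,b)\ne(0,1)$ arises in this way.*

The axioms are preserved by sums, and the constant odds ratio model is the sum of the two ends of the family. Our main result says that taking sums and integrals is the only way to obtain further examples.

**Theorem 2.** *A distorting function $d$ is admissible if and only if there is a finite non-negative Borel measure $\mu$ on $[0,1]$ such that*
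$$d(P,Q)=d_\mu(P,Q):=\int_{[0,1]}D_\theta(P,Q)\,d\mu(\theta)\tag{3}$$
*for every $\mathcal X$ and all $P,Q\in\mathbb P^*(\mathcal X)$. The measure $\mu$ is unique.*

In particular, admissible functions are continuous, and the $D_\theta$ span the extreme rays of the cone that they form. Since $\ell_\theta\le1$, we also have
$$d_\mu\ge\mu([0,1])\,d_{TV}.\tag{4}$$

The proof associates with $d$ a convex functional on infinitesimal distortions. Invariance under relabelling makes a subgradient of this functional constant along each mixture segment, in the manner of Noether's theorem. This attaches a measure on $[0,1]$ to each segment. A transport equation then shows that all segments have the same measure.

**Remark 1.** The constant odds ratio model also appears inside each $D_\theta$. Take $\theta\in(1/2,1)$, and let $\overline P_{COR}$ be the upper prevision of the model with centre $Q$ and $1-\delta=(1-\theta)/\theta$. By [7, Eq. (25)], its extreme points give the gamble $f(x)=P(\{x\})/Q(\{x\})$ the expectations $\ell_\theta(P(A))/\ell_\theta(Q(A))$. Hence $D_\theta(P,Q)=\kappa_\theta^{-1}\log\overline P_{COR}(f)$. ♦

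## 4. TWO-POINT SPACES

For $0<q\le p<1$, Equation (3) gives
$$d_\mu\big((p,1-p),(q,1-q)\big)=\int_q^p w_\mu(t)\,dt,\qquad w_\mu(t)=\int_{[0,1]}\frac{d\mu(\theta)}{\ell_\theta(t)}.\tag{5}$$
For $\mu\neq0$, we call $\sigma=1/w_\mu$ the *profile* of $d_\mu$. To first order, a distortion of size $\delta$ can raise a probability $t$ by $\delta\sigma(t)$.

On a two-point space, Ax.T and Ax.A allow any positive continuous profile. The need to extend $d$ to larger spaces restricts it severely. Recall that a continuous $\sigma$ on $(0,1)$ is *operator concave* if $\sigma(\frac{X+Y}2)-\frac{\sigma(X)+\sigma(Y)}2$ is positive semidefinite for all Hermitian matrices $X,Y$, of any common size, with spectrum in $(0,1)$.

**Theorem 3.** *An admissible distorting function is determined by its values on a two-point space. Taking the profile is a bijection from the non-zero admissible functions onto the operator concave functions $\sigma:(0,1)\to(0,\infty)$. The function is symmetric if and only if $\sigma(t)=\sigma(1-t)$ for all $t$.*

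Matrix inequalities of this type are familiar from Petz's classification of monotone metrics on quantum states [12]. Here they arise from axioms on ordinary probabilities.

**Example 1.** Write $e_\theta$ for the unit mass at $\theta$.

| Model | $\mu$ | $\sigma(t)$ |
|---|---|---|
| Pari mutuel | $e_1$ | $t$ |
| Linear vacuous | $e_0$ | $1-t$ |
| Total variation | $\frac12e_{1/2}$ | $1$ |
| Constant odds ratio | $e_0+e_1$ | $t(1-t)$ |
| Arcsine mixture | $d\theta/(\pi\sqrt{\theta(1-\theta)})$ | $\sqrt{t(1-t)}$ |

The last row follows from the substitution $\theta=\sin^2\phi$. It gives the only admissible function that agrees with the Fisher–Rao distance on two-point spaces. ♦

**Remark 2.** No axiom is redundant. The Euclidean distance fails only Ax.M, and $\sqrt{d_{TV}}$ fails only Ax.A. The function
$$\int_0^1\max_{x\in\mathcal X}\frac{|P(\{x\})-Q(\{x\})|}{sP(\{x\})+(1-s)Q(\{x\})}\,ds$$
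satisfies Ax.A and Ax.M. On two points it integrates $1/\min\{t,1-t\}$, whereas every $w_\mu$ is analytic, so it fails Ax.T. ♦

## 5. THE NEIGHBOURHOODS

### 5.1. Admissible models on events.

The constant odds ratio model loses information when it is restricted to events [7, Ex. 1]. We show that this happens for every non-zero admissible function outside the extreme rays. Exchanging the maximum and the integral over $\theta$ in $d_\mu$, define
$$d'_\mu(P,Q)=\max_{A\text{ proper}}\int_{Q(A)}^{P(A)}w_\mu(t)\,dt\ \le\ d_\mu(P,Q).$$

**Proposition 4.** *Let $\mu\ne0$, and let $\overline P$ be the upper envelope of $B^\delta_{d_\mu}(P_0)$.*

(a) *For every proper event, $\overline P(A)=\sup\{p\in(0,1)\mid\int_{P_0(A)}^pw_\mu\le\delta\}$. The elements of $\mathbb P^*(\mathcal X)$ dominated by $\overline P$ on events form the ball $B^\delta_{d'_\mu}(P_0)$.*

(b) *The two balls coincide for all $\mathcal X$, $P_0$ and $\delta$ if and only if $\mu$ is concentrated at one point.*

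For $\mu=e_0+e_1$ we obtain $d'_\mu=-\log(1-d'_{COR})$, where $d'_{COR}$ is the function in [7, Eq. (28)].

### 5.2. Admissible models that are polytopes.

The study in [7, 8] is confined to neighbourhoods that are convex polytopes. To list the admissible ones, we need one more family.

**Definition 3.** *For $0\le\alpha<1/2<\beta\le1$, the* shifted constant odds ratio model *is the one associated with*
$$H_{\alpha,\beta}=(1-2\alpha)D_\alpha+(2\beta-1)D_\beta.$$

Put $c_1=\alpha/(1-2\alpha)$ and $c_2=(1-\beta)/(2\beta-1)$, each of which ranges over $[0,\infty)$. Integrating in Equation (2), we find that the ball of radius $-\log(1-\delta)$ is
$$\left\{P\in\mathbb P^*(\mathcal X)\ \middle|\ \frac{P(A)+c_1}{P(B)+c_2}\ge(1-\delta)\frac{P_0(A)+c_1}{P_0(B)+c_2}\quad\forall A,B\text{ proper}\right\}.\tag{6}$$
The constant odds ratio model is the case $c_1=c_2=0$.

**Theorem 5.** *For a non-zero admissible distorting function $d$, the following are equivalent.*

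(a) *For every $\mathcal X$ and $P_0$, the ball $B_d^\delta(P_0)$ is a convex polytope for all sufficiently small $\delta$.*

(b) *For the uniform $P_0$ on three points, $B_d^\delta(P_0)$ is a convex polytope for arbitrarily small values of $\delta$.*

(c) *$d$ is a positive multiple of some $D_\theta$ or of some $H_{\alpha,\beta}$.*

By Proposition 1(a) and the uniqueness of $\mu$, the symmetric functions in this list are the multiples of $d_{TV}$ and of $H_{\alpha,1-\alpha}$.

## 6. CONCLUSIONS

Three properties shared by the classical distortion models determine a cone of distorting functions, and we have described it completely. Its extreme rays form a curve from the linear vacuous model, through total variation, to the pari mutuel model. Within the cone, choosing how to distort the probability of a single event fixes the neighbourhoods on every finite space.

Two restrictions should be kept in mind. We consider only strictly positive probabilities, as [7] does. We also impose the axioms on all finite spaces at once. The proof uses arbitrarily large spaces, so it gives no classification for a fixed cardinality.

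Finally, the axioms do not force the balls to be convex. For $2D_0+D_1$ and the uniform centre on three points, the part of the ball where $p_1>p_2>p_3$ is given by $3p_1\le e^\delta(3p_3)^2$, which is not convex. We have not characterised the measures $\mu$ for which all balls are convex.

## APPENDIX A. PROOFS

We write $\iota$ for the identity of $[0,1]$ and $\|\cdot\|$ for the Lipschitz constant. For a concave Lipschitz function $V$ vanishing at $0$ and $1$, put
$$N_\theta(V)=\sup_{0<t<1}V(t)/\ell_\theta(t).$$

**Proof of Proposition 1.** Write $\kappa=\kappa_\theta$ and $y_A=(P(A)-Q(A))/\ell_\theta(Q(A))$. Then $1+\kappa y_A>0$, and the integral in Equation (2) equals $\int_0^{y_A}dz/(1+\kappa z)$, which is strictly increasing in $y_A$. An affine function dominates $L_{P,Q}$ exactly when it lies above the points $(Q(A),P(A))$. Hence $\max_Ay_A=N_\theta(L_{P,Q}-\iota)\ge0$, and
$$D_\theta(P,Q)=\int_0^{N_\theta(L_{P,Q}-\iota)}\frac{dz}{1+\kappa_\theta z}.\tag{7}$$

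(a) Ax.T is immediate from Equation (2), and Ax.M follows from Equations (1) and (7). Let $R=sP+(1-s)Q$ with $0<s<1$. For the pairs $(R,Q)$ and $(P,R)$, the ratio $y_A$ becomes $sy_A$ and $(1-s)y_A/(1+s\kappa y_A)$, respectively. Both increase with $y_A$, so one event attains the maximum for all three pairs. This gives Ax.A. The last identity follows on replacing $A$ by $A^c$ and $t$ by $1-t$.

(b) Integrate $1/t$, $1/(1-t)$ and $2$, and note that $1-d_{COR}=(1-d_{LV})/(1+d_{PMM})$.

(c) Take $Q=P_0$ and $y=\int_0^\delta e^{\kappa z}dz$. The ball is given by $y_{A^c}\le y$ for all proper $A$, that is, by $P(A)\ge(1+\kappa y)P_0(A)-\theta y$. Conversely, given $(a,b)$, take $y=1-b-2a>0$ and $\theta=-a/y\in[0,1]$. Then $1+\kappa y=b>0$, so $y$ corresponds to some $\delta>0$. □

For the next five lemmas, fix an admissible $d$. Let $\mathcal G$ be the group of increasing bi-Lipschitz bijections of $[0,1]$. Given $S\in\mathcal G$ and a partition $\pi$ of $[0,1]$ into finitely many (at least two) intervals, let $S_\pi$ be the probability vector of the increments of $S$. Define
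$$\hat d(S,T)=\sup_\pi d(S_\pi,T_\pi),\qquad\Delta(T)=\hat d(T,\iota).$$
By Ax.M, the supremum is a monotone limit under refinement, so $\hat d$ inherits Ax.T and Ax.A. Moreover, $\hat d(S\circ U,T\circ U)=\hat d(S,T)$ for every $U\in\mathcal G$. Therefore
$$\hat d(S,T)=\Delta(S\circ T^{-1}),\qquad\Delta(S\circ T)\le\Delta(S)+\Delta(T).\tag{8}$$

**Lemma 6.**

(a) *If $S\le T$ are concave elements of $\mathcal G$, then $\Delta(S)\le\Delta(T)$. Also, $d(P,Q)=\Delta(L_{P,Q})$.*

(b) *$\Delta$ is finite, and there is a constant $C$ such that $\Delta(T)\le C\|T-\iota\|$ whenever $\|T-\iota\|$ is small enough.*

*Proof.* By Equation (1) and Ax.M, $d(P,Q)$ is a non-decreasing function of $L_{P,Q}$.

(a) For concave $T$, the Lorenz curve of $(T_\pi,\iota_\pi)$ is the polygonal interpolant of $T$ on $\pi$. This gives the first claim. For the second, take partitions containing the break points of $L_{P,Q}$.

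(b) If the slopes of $T$ lie in $[1/c,c]$, the Lorenz curve of every $(T_\pi,\iota_\pi)$ lies below $\min\{ct,1-(1-t)/c\}$. This is the curve of a strictly positive pair on two points, so $\Delta(T)<\infty$.

Let $\varphi(p)=d((p,1-p),(\frac12,\frac12))$ for $p\in[\frac12,1)$. By Ax.A, the value of $d$ at the pair $((p+\epsilon,1-p-\epsilon),(p,1-p))$ is $\varphi(p+\epsilon)-\varphi(p)$. Thus $\varphi$ is non-decreasing, and we may fix $p>\frac12$ at which it has a finite derivative. The Lorenz curve of this pair is
$$t+\epsilon\min\{t/p,(1-t)/(1-p)\}\ \ge\ t+\epsilon\min\{t,1-t\}.$$
For $\epsilon=\|T-\iota\|$, the right-hand side dominates the curve of every $(T_\pi,\iota_\pi)$. Hence $\Delta(T)\le\varphi(p+\epsilon)-\varphi(p)\le C\epsilon$ for small $\epsilon$. □

Let $E$ be the space of $C^1$ functions on $[0,1]$ that vanish at both ends, with norm $\|\cdot\|$. Let $E_2=E\cap C^2[0,1]$, with the $C^2$ norm. Both are separable Banach spaces, and $E_2$ is dense in $E$. For $V\in E$, let $I_V$ be the open interval of those $s$ with $\min(1+sV')>0$. For $s\in I_V$, put
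$$T_s=\iota+sV\in\mathcal G,\qquad V^s=V\circ T_s^{-1}\in E.$$
The map $s\mapsto V^s$ is continuous into $E$, because $(V^s)'=\frac{V'}{1+sV'}\circ T_s^{-1}$.

**Lemma 7.** *There is a sublinear, $C$-Lipschitz function $\Phi:E\to[0,\infty)$ with the following properties.*

(a) *If $S_\eta=\iota+\eta V+o(\eta)$ in the norm $\|\cdot\|$ as $\eta\downarrow0$, then $\Delta(S_\eta)=\eta\Phi(V)+o(\eta)$.*

(b) *$\hat d(T_{s'},T_s)=\int_s^{s'}\Phi(V^r)\,dr$ for $s\le s'$ in $I_V$.*

(c) *$\Phi(V)\le\Phi(W)$ if $V\le W$ are concave.*

*Proof.* Let $S_\eta=\iota+\eta V+o(\eta)$ and $U_\eta=\iota+\eta W+o(\eta)$. We have $\|S_\eta\circ U_\eta^{-1}-\iota\|\le\|S_\eta-U_\eta\|\,\|U_\eta^{-1}\|$, and likewise with the roles exchanged. Equation (8) and Lemma 6(b) give
$$|\Delta(S_\eta)-\Delta(U_\eta)|\le C\eta\|V-W\|+o(\eta).\tag{9}$$
So the upper and lower limits $\Phi^+(V)$ and $\Phi^-(V)$ of $\Delta(\iota+\eta V)/\eta$ are finite and $C$-Lipschitz in $V$.

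Fix $s\in I_V$ and let $f(r)=\hat d(T_r,T_s)$ for $r\ge s$ in $I_V$. By Ax.A,
$$f(r+\eta)-f(r)=\Delta(T_{r+\eta}\circ T_r^{-1})=\Delta(\iota+\eta V^r).$$
Hence $f$ is locally Lipschitz, and $f'(r)=\Phi^+(V^r)=\Phi^-(V^r)$ for almost every $r$. Taking $s=0$ and letting $r\downarrow0$ through such values, we get $\Phi^+(V)=\Phi^-(V)=:\Phi(V)$.

Now (b) follows by integrating $f'$, (a) follows from Equation (9), and (c) follows from Lemma 6(a). Positive homogeneity is clear. Subadditivity follows from (a) and Equation (8), because $(\iota+\eta V)\circ(\iota+\eta W)=\iota+\eta(V+W)+o(\eta)$. □

The next lemma is the conservation law. For $V\in E_2$ and $s\in I_V$, define a bounded operator on $E$ by
$$\Gamma_sW=\big((1+sV')W\big)\circ T_s^{-1}.$$

**Lemma 8.** *For every $V\in E_2$ there is a continuous linear functional $m$ on $E$ such that*
$$\Phi(V^s+\Gamma_sW)\ge\Phi(V^s)+m(W)\qquad\forall W\in E,\ \forall s\in I_V\cap[0,\infty).\tag{10}$$

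*Proof.* Fix $W$ and $s$, and let $U=\iota-\eta W$ for small $\eta>0$. By the triangle inequality,
$$\hat d(T_{s+\eta},T_{-\eta})\le\hat d(T_{s+\eta},T_s\circ U)+\hat d(T_s\circ U,U)+\hat d(U,T_{-\eta}).$$
We evaluate the four terms.

- By Lemma 7(b), the left-hand side is $\Delta(T_s)+\eta\Phi(V)+\eta\Phi(V^s)+o(\eta)$.
- Since $T_s$ is $C^2$, we have $T_{s+\eta}-T_s\circ U=\eta(V+T_s'W)+o(\eta)$ in $E$. Compose with $(T_s\circ U)^{-1}$, which tends to $T_s^{-1}$ in $C^1$. By Lemma 7(a), the first term on the right is $\eta\Phi(V^s+\Gamma_sW)+o(\eta)$.
- The second term on the right equals $\Delta(T_s)$.
- Since $U-T_{-\eta}=\eta(V-W)$, the third is $\eta\Phi(V-W)+o(\eta)$.

It follows that
$$\Phi(V^s+\Gamma_sW)-\Phi(V^s)\ge\Phi(V)-\Phi(V-W).\tag{11}$$

Suppose first that the restriction of $\Phi$ to $E_2$ has a Gateaux derivative $m$ at $V$. For $W\in E_2$, apply Equation (11) to $\epsilon W$ and divide by $\epsilon\in(0,1)$. By convexity, the resulting left-hand side is at most $\Phi(V^s+\Gamma_sW)-\Phi(V^s)$. The right-hand side tends to $m(W)$ as $\epsilon\downarrow0$. This proves Equation (10) for $W\in E_2$. Since $|m(W)|\le C\|W\|$, both $m$ and the inequality extend to $E$.

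For general $V$ we use Mazur's theorem [13, Thm. 1.20]: a continuous convex function on a separable Banach space is Gateaux differentiable on a dense set. Take differentiability points $V_n\to V$ in $E_2$. Their functionals $m_n$ have norm at most $C$ on the separable space $E$, so a subsequence converges weak-* to some $m$. For fixed $W$ and $s$, eventually $s\in I_{V_n}$, and the functions $V_n^s$ and $\Gamma_sW$ formed with $V_n$ converge in $E$ to those formed with $V$. Thus Equation (10) passes to the limit. □

Let $\Omega=\{V\in E_2\mid V''<0\text{ on }[0,1]\}$, an open convex cone in $E_2$. Each $V\in\Omega$ is positive on $(0,1)$ and has $V'(0)>0>V'(1)$. Therefore $W\mapsto W/V$ is a bounded map from $E$ to $C[0,1]$.

**Lemma 9.** *Let $V\in\Omega$, and let $m$ be as in Lemma 8. There is a finite non-negative measure $\nu$ on $[0,1]$ such that*
$$m(W)=\int\frac WV\,d\nu\quad\forall W\in E,\qquad\Phi(V^s)=\int\frac{d\nu}{1+sV'}\quad\forall s\in I_V\cap[0,\infty).\tag{12}$$

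*Proof.* Let $W\in E_2$ be non-negative. For small $\epsilon>0$, the function $V-\epsilon W$ is concave and lies below $V$. Equation (10) with $s=0$ and Lemma 7(c) give
$$-\epsilon m(W)\le\Phi(V-\epsilon W)-\Phi(V)\le0.$$
So $W/V\mapsto m(W)$ is a positive functional on $\{W/V\mid W\in E_2\}$. This subspace contains $C^2[0,1]$, so it contains the constants and is dense in $C[0,1]$. The Riesz theorem gives $\nu$, and the first formula extends to $E$ by density.

For the second formula, take $W=\pm V/(1+sV')$ in Equation (10). Then $\Gamma_sW=\pm V^s$, and the two inequalities yield $\Phi(V^s)=m(V/(1+sV'))$. □

**Lemma 10.** *There is a finite non-negative measure $\mu$ on $[0,1]$ such that $\Phi(V)=\int N_\theta(V)\,d\mu(\theta)$ for every $V\in\Omega$.*

*Proof.* **Step 1: a measure for each $V$.** For $x\in\mathbb R$, let
$$a(x)=\max_{t\in[0,1]}\,(V(t)-xt),$$
and let $\tau(x)$ be the unique maximiser. Note that $\tau(V'(t))=t$. The numbers $a(x)$ and $a(x)+x$ are non-negative and not both zero, so we may define
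$$n(x)=2a(x)+x>0,\qquad\vartheta(x)=\frac{a(x)+x}{2a(x)+x}\in[0,1].$$
Then $a(x)+xt=n(x)\ell_{\vartheta(x)}(t)$ for all $t$. If $x=V'(t_0)$, this line is the tangent to $V$ at $t_0$. Hence
$$N_{\vartheta(x)}(V)=n(x)\qquad\forall x\in V'([0,1]),$$
where the supremum is a limit when $t_0\in\{0,1\}$.

Choose $\nu$ as in Lemma 9. Let $\rho$ be its image under $V'$, and let $\mu_V$ be the image of $d\rho/n$ under $\vartheta$. Then
$$\int N_\theta(V)\,d\mu_V(\theta)=\rho(\mathbb R)=\Phi(V).$$
It remains to show that $\mu_V$ does not depend on $V$.

**Step 2: a transport equation.** Take $V_0,V_1\in\Omega$, and put $W=V_1-V_0$ and $V_r=V_0+rW\in\Omega$ for $r\in[0,1]$. A subscript $r$ marks the objects associated with $V_r$. Let $M=\max\{\|V_0\|,\|V_1\|\}$ and $J=[-M,M]$. Each $\rho_r$ is supported in $J$ and has mass at most $CM$.

For $0\le s<1/M$, let $h_s(x)=1/(1+sx)$. These functions span a dense subspace of $C^1(J)$. Indeed, by expansion in powers of $s$, a continuous functional that annihilates all of them annihilates every monomial. By Equation (12),
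$$\psi(r):=\Phi(V_r^s)=\int h_s\,d\rho_r.$$

The function $(r,t)\mapsto V_r^s(t)$ is $C^2$ by the implicit function theorem. So $r\mapsto V_r^s$ is a $C^1$ curve in $E$, and $\psi$ is Lipschitz. By density and the bound on the masses, $r\mapsto\rho_r$ is weakly continuous.

Differentiating the identity $V_r^s(t+sV_r(t))=V_r(t)$ in $r$ gives
$$\partial_rV_r^s=\frac{W}{1+sV_r'}\circ(\iota+sV_r)^{-1}=\Gamma_s\left(\frac W{(1+sV_r')^2}\right),$$
where $\Gamma_s$ is formed with $V_r$. For $0<r<1$, Equations (10) and (12) now imply
$$\psi(r+\epsilon)\ge\psi(r)+\epsilon\int\frac{W}{V_r\,(1+sV_r')^2}\,d\nu_r+o(|\epsilon|)$$
for both signs of $\epsilon$. Thus the integral equals $\psi'(r)$ wherever this derivative exists.

Put $\gamma_r(x)=(W/V_r)(\tau_r(x))$. This function is jointly continuous, because the unique maximiser $\tau_r(x)$ is. Since $(xh_s)'=(1+sx)^{-2}$, we have proved that
$$\int h\,d\rho_{r'}-\int h\,d\rho_r=\int_r^{r'}\!\!\int\gamma_u\,(xh)'\,d\rho_u\,du\tag{13}$$
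for $h=h_s$. By linearity and density, it holds for every $h\in C^1(J)$.

Now let $h\in C^1([0,1]\times J)$. Write the increment of $\int h(r,\cdot)\,d\rho_r$ as
$$\int\big(h(r',\cdot)-h(r,\cdot)\big)\,d\rho_{r'}+\int h(r,\cdot)\,d(\rho_{r'}-\rho_r).$$
Equation (13) and weak continuity give, at every $r$,
$$\frac d{dr}\int h(r,\cdot)\,d\rho_r=\int\big[\partial_rh+\gamma_r\,\partial_x(xh)\big]\,d\rho_r.\tag{14}$$

**Step 3: the measure is constant.** Let $g$ be a polynomial, and take
$$h(r,x)=\Psi(a_r(x),x),\qquad\Psi(a,x)=\frac1{2a+x}\,g\!\left(\frac{a+x}{2a+x}\right).$$
Then $\int h(r,\cdot)\,d\rho_r=\int g\,d\mu_{V_r}$. Write $\tau=\tau_r(x)$. As this maximiser is unique and continuous, $a_r(x)$ is $C^1$ in $(r,x)$, with $\partial_ra=W(\tau)$ and $\partial_xa=-\tau$. So Equation (14) applies.

The function $\Psi$ is homogeneous of degree $-1$, whence $\Psi+x\Psi_x=-a\Psi_a$. Therefore
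$$\partial_x(xh)=\Psi+x\Psi_x-x\tau\Psi_a=-(a+x\tau)\Psi_a=-V_r(\tau)\Psi_a,$$
$$\partial_rh=W(\tau)\Psi_a=\gamma_rV_r(\tau)\Psi_a.$$
The integrand in Equation (14) vanishes. Hence $\mu_{V_0}$ and $\mu_{V_1}$ have the same moments, and they coincide. □

**Proof of Theorem 2.** The function $D_\theta(P,Q)$ is jointly continuous in $(\theta,P,Q)$. So $d_\mu$ is finite and continuous, and it is admissible by Proposition 1(a).

Conversely, let $d$ be admissible, and take $\mu$ from Lemma 10. Let $V\in\Omega$ satisfy $V'(1)>-1$. For $s\in[0,1]$ we have $s\in I_V$ and $V^s\in\Omega$, because $(V^s)''=\frac{V''}{(1+sV')^3}\circ T_s^{-1}$. If $y=V(t)/\ell_\theta(t)$, then the value of $V^s/\ell_\theta$ at $T_s(t)$ is $y/(1+s\kappa_\theta y)$. Thus
$$N_\theta(V^s)=\frac{N_\theta(V)}{1+s\kappa_\theta N_\theta(V)}.$$
The denominator is positive: if $\kappa_\theta<0$, then $\ell_\theta(t)\ge|\kappa_\theta|(1-t)$, so $|\kappa_\theta|N_\theta(V)\le|V'(1)|<1$. Lemmas 7(b) and 10 give
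$$\Delta(\iota+V)=\int_0^1\Phi(V^s)\,ds=\int_{[0,1]}\int_0^{N_\theta(V)}\frac{dz}{1+\kappa_\theta z}\,d\mu(\theta).\tag{15}$$

Now let $P\ne Q$ and $V=L_{P,Q}-\iota$. For small $\epsilon>0$ there is $V_\epsilon\in\Omega$ with $(1-\epsilon)V\le V_\epsilon\le(1+\epsilon)V$. To construct it, extend $V$ affinely beyond both ends and convolve with a smooth even probability density of small support. This changes nothing near $0$ and $1$. Then add a small positive multiple of $t(1-t)$.

With $\lambda=(1+\epsilon)/(1-\epsilon)$, we have
$$\lambda^{-1}V\le\frac{V_\epsilon}{1+\epsilon}\le V\le\frac{V_\epsilon}{1-\epsilon}\le\lambda V.$$
For small $\epsilon$, all these functions have slope greater than $-1$ at $1$. Lemma 6(a) and Equations (7) and (15) imply
$$d_\mu\big(Q+\lambda^{-1}(P-Q),Q\big)\le d(P,Q)\le d_\mu\big(Q+\lambda(P-Q),Q\big).$$
Letting $\epsilon\downarrow0$ gives $d=d_\mu$.

For uniqueness, Equation (5) shows that $d$ determines $w_\mu$. Since $2\ell_\theta(t)=1+\kappa_\theta(2t-1)$,
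$$w_\mu(t)=2\sum_{k\ge0}(1-2t)^k\int\kappa_\theta^k\,d\mu(\theta).$$
So $w_\mu$ determines all the moments of $\mu$, and hence $\mu$. □

**Proof of Theorem 3.** The uniqueness argument above uses only a two-point space. This proves the first claim and injectivity.

To find the range we use a result of Brown [2, Thm. 3.2 and Rem. 3.3(i)]. For a continuous $w:(0,1)\to(0,\infty)$, the function $1/w$ is operator concave if and only if
$$w(t)=c+\int_{\mathbb R\setminus(0,1)}\frac{d\omega(r)}{|t-r|},$$
where $c\ge0$ and $\omega$ is a non-negative measure with $\int(1+|r|)^{-1}d\omega(r)<\infty$.

The relation $\kappa_\theta=1/(1-2r)$ is a bijection between $\mathbb R\setminus(0,1)$ and $[0,1]\setminus\{1/2\}$, under which $|t-r|=|1-2r|\,\ell_\theta(t)$. Let $\mu$ be the image of $d\omega/|1-2r|$, plus a mass $c/2$ at $1/2$. The representation becomes $w=w_\mu$, and the condition on $\omega$ says exactly that $\mu$ is finite.

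Finally, by Proposition 1(a), exchanging the arguments of $d_\mu$ reflects $\mu$ about $1/2$. This replaces $w_\mu(t)$ by $w_\mu(1-t)$, and the last claim follows by injectivity. □

The last two proofs share a computation. Let $P_0$ be uniform on $\{x_1,x_2,x_3\}$, and consider $P=P_0+(u,v-u,-v)$ in the sector
$$\Sigma=\{(u,v)\mid v/2<u<2v,\ 0<v<1/3\}.$$
The masses of $P$ are strictly decreasing, so only $\{x_1\}$ and $\{x_1,x_2\}$ can attain $D_\theta(P,P_0)$. Their ratios $y_A$ are $3u/(2-\theta)$ and $3v/(1+\theta)$. Put
$$\theta^*=\frac{2v-u}{u+v}.\tag{16}$$
Then $\{x_1\}$ is the only maximiser for $\theta>\theta^*$, and $\{x_1,x_2\}$ is the only maximiser for $\theta<\theta^*$. The value $\theta^*$ parametrises the rays of $\Sigma$ by $(0,1)$.

**Proof of Proposition 4.** (a) The inequality $d'_\mu\le d_\mu$ shows that $\overline P(A)$ is at most the stated supremum. Conversely, let $P_0(A)\le p<1$ and $P=pP_0(\cdot|A)+(1-p)P_0(\cdot|A^c)$. The pair $(P,P_0)$ has the same Lorenz curve as its marginal on $\{A,A^c\}$. So $d_\mu(P,P_0)=\int_{P_0(A)}^pw_\mu$ by Equation (5). This proves the formula, and the second claim follows from it.

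(b) The balls always coincide exactly when $d_\mu=d'_\mu$. This equality is clear if $\mu$ is concentrated at one point. Otherwise, choose $(u,v)\in\Sigma$ so that $\mu$ has positive mass on both sides of $\theta^*$. No single event is then a maximiser for $\mu$-almost every $\theta$, and so $d'_\mu(P,P_0)<d_\mu(P,P_0)$. □

**Proof of Theorem 5.** (c)⇒(a). By Proposition 1(c) and Equation (6), the ball is cut out of $\mathbb P^*(\mathcal X)$ by finitely many closed half-spaces. By Equation (4), it stays away from the boundary of the simplex when $\delta$ is small. It is then a polytope.

(a)⇒(b) is immediate.

(b)⇒(c). Write $d=d_\mu$, and normalise $\mu$ to have mass one. Take $\delta<1/6$ such that the ball is a polytope. On its part in $\Sigma$, Equation (4) gives $u,v\le\delta$. Hence $\ell_\theta(\frac13+u)$ and $\ell_\theta(\frac23+v)$ lie in $[\frac16,1]$.

By continuity, $P_0$ is interior to the ball and $d(\cdot,P_0)=\delta$ on its boundary. The part of the boundary in $\Sigma$ consists of finitely many segments, and meets each ray once. So $\theta^*$ maps the relative interiors of these segments onto disjoint intervals that cover all but finitely many points of $[0,1]$.

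The value of $d(\cdot,P_0)$ increases strictly when both $u$ and $v$ increase. Each segment can therefore be written as
$$(u,v)=(u_0+\xi r,\ v_0-\zeta r),\qquad\xi,\zeta\ge0,\quad\xi+\zeta=1.$$
Since $\min\{u,v\}\ge(u+v)/3$ in $\Sigma$, Equation (16) gives
$$\frac{d\theta^*}{dr}=-\frac{3(\zeta u+\xi v)}{(u+v)^2}\le-\frac1{2\delta}.$$
If $\theta^*(r)$ is not an atom of $\mu$, dominated convergence allows us to differentiate Equation (3) along the segment. We obtain
$$\int k_r\,d\mu=0,\qquad k_r(\theta)=\begin{cases}\xi/\ell_\theta(\frac13+u)&\text{if }\theta>\theta^*(r),\\-\zeta/\ell_\theta(\frac23+v)&\text{if }\theta<\theta^*(r).\end{cases}\tag{17}$$

Take two such values $r<r'$. Strictly between $\theta^*(r')$ and $\theta^*(r)$ we have $k_{r'}-k_r\ge\xi+\zeta=1$. Outside the closed interval between them, $|k_{r'}-k_r|\le36(r'-r)$. Hence
$$\mu\big((\theta^*(r'),\theta^*(r))\big)\le36(r'-r)\le72\,\delta\,\big(\theta^*(r)-\theta^*(r')\big).$$
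Outside a finite set, then, $\mu$ has no atoms and has mass at most $72\delta$. Since $\delta$ can be arbitrarily small, $\mu$ consists of finitely many atoms $\theta_1<\dots<\theta_j$, with masses $\mu_1,\dots,\mu_j>0$.

If $j=1$ we are done. Otherwise, choose a piece of a segment on which $\theta_{j-1}<\theta^*<\theta_j$. Equation (17) becomes
$$\frac{\mu_j\,\xi}{\ell_{\theta_j}(\frac13+u_0+\xi r)}=\sum_{i<j}\frac{\mu_i\,\zeta}{\ell_{\theta_i}(\frac23+v_0-\zeta r)}.$$
This forces $\xi,\zeta>0$. As it holds on an interval, it is an identity of rational functions of $r$.

No $\theta_i$ equals $1/2$, since otherwise exactly one side would have a non-zero limit at infinity. The left-hand side thus has one pole, with residue $\mu_j/\kappa_{\theta_j}$. The functions $\ell_{\theta_i}$ have distinct zeros, so the right-hand side has $j-1$ poles, with residues $-\mu_i/\kappa_{\theta_i}$. It follows that $j=2$ and $\mu_2/\kappa_{\theta_2}=-\mu_1/\kappa_{\theta_1}$. Therefore $\theta_1<1/2<\theta_2$, and $d$ is a positive multiple of $H_{\theta_1,\theta_2}$. □
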